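# A Splitting Theorem for Finite-Dimensional Wasserstein-Convex Models with Applications to Gaussians on Vector Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian measures on the fibers of a product bundle form a finite-dimensional, geodesically convex subset of Wasserstein space. This paper proves a converse. Let $\mathcal X$ be a complete connected Riemannian manifold, written as a Riemannian product $\mathcal M\times\mathbb R^k$ with $k$ maximal. If a geodesically convex family of measures on $\mathcal X$ contains all point masses and has finite Hausdorff dimension, then each member is supported on finitely many fibers $\{m\}\times\mathbb R^k$. The measures may be arbitrarily singular, and no curvature condition is imposed. For a connection metric on a vector bundle, such a family can contain a nondegenerate fiber Gaussian only if the holonomy is trivial. On Hadamard manifolds, the point masses are not needed if the family is closed and invariant under a transitive isometry group. Finally, consider a compact homogeneous manifold of dimension at least two with irreducible universal cover, such as a sphere or a planar shape space. There, a closed convex family containing the point masses and one nonatomic measure contains every probability measure.

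## 1 Introduction

Directions, shapes and covariance matrices are data on curved spaces, and one would like to compare and interpolate populations of such data by optimal transport. In Euclidean space, Gaussian models make this tractable, because the Wasserstein geodesic between two Gaussians consists of Gaussians [13, 14]. Geodesics for the mixture distance of Chen, Georgiou and Tannenbaum [4] and Delon and Desolneux [5] are mixtures of these geodesics.

Wilson, Needham, Park, Kundu and Srivastava [16] brought this theory to a manifold $\mathcal M$. They place each Gaussian on one fiber of a vector bundle, require the bundle to be trivial, and use the product metric on $\mathcal M\times\mathbb R^d$. These look like choices made for convenience. We ask whether they can be avoided by a model with the following properties.

1. **Finitely Many Parameters:** the model has finite Hausdorff dimension in the Wasserstein metric.
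2. **Closure Under Interpolation:** any two members are joined by a Wasserstein geodesic inside the model.
3. **Localization:** the model contains the point masses.

The fiber Gaussians on a product bundle have all three properties once arbitrary means and degenerate covariances are allowed. They are singular measures on the total space, so an answer that covers them cannot assume densities.

Earlier work constructs convex families or tests given ones. Dusson, Ehrlacher and Nouaime [6] build mixture distances from any geodesic space of components. Aldrigo [2] studies when Euclidean location-scatter families are closed under barycenters. Convexity of families of finitely supported measures on manifolds appears in work of Lenze [12]. You, Shung and Giuffrè [17] replace the Wasserstein distance between von Mises–Fisher laws by a tangent-space approximation. Our question concerns all families at once, on an arbitrary complete manifold.

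The main results are as follows.

1. **Splitting (Theorem 1).** Write a complete connected manifold as $\mathcal M\times\mathbb R^k$ with $k$ maximal. Every member of a model with the three properties lives on finitely many Euclidean fibers. For the weaker requirement of closure under interpolation toward points, this condition characterizes the possible members exactly. For connection metrics on vector bundles, the presence of one nondegenerate fiber Gaussian forces the product setting of [16] (Corollary 1).
2. **Invariant models (Theorem 2).** On a Hadamard manifold, the conclusion holds without localization if the model is closed and invariant under a transitive isometry group.
3. **Universality (Theorem 3).** Let the manifold be compact and homogeneous, of dimension at least two, with irreducible universal cover. A closed model with properties 2 and 3 that contains a nonatomic measure is the whole Wasserstein space.

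The proofs adapt several classical tools: Krener's accessibility argument [11], characteristic varieties and rank-one elements as in the theory of Lie algebras of infinite type [7], and Klingenberg's shortest-loop construction [9]. Theorem 2 uses a convexity principle like that of Kim and Pass [8]. Theorem 3 is in the spirit of controllability on diffeomorphism groups [1].

Section 2 fixes terminology and Section 3 proves the splitting theorem. Section 4 treats homogeneous spaces, Section 5 returns to vector bundles and shape spaces, and Section 6 discusses the scope of the results.

## 2 Background on Wasserstein Geodesics

Throughout, $\mathcal X$ is a smooth, complete, connected Riemannian manifold without boundary. We write $\mathcal P_2(\mathcal X)$ for the probability measures with finite second moment, with the distance $W_2$. The curvature convention is $\langle R(u,v)v,u\rangle\geq 0$ on the sphere. The *Jacobi operator* $J_uv=R(v,u)u$ is symmetric.

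### 2.1 Convex and Star-Shaped Families

**Proposition 1** ([15, Corollary 7.22]). *The geodesics of $\mathcal P_2(\mathcal X)$ are the curves $t\mapsto \mathrm{law}(c(t))$, where $c:[0,1]\to\mathcal X$ is a random constant-speed minimizing geodesic whose endpoints form an optimal coupling.*

**Definition 1.** A family $\mathcal F\subset\mathcal P_2(\mathcal X)$ is *convex* if any two members are joined by at least one geodesic contained in $\mathcal F$. It is *finite-dimensional* if its Hausdorff dimension for $W_2$ is finite.

Any locally Hölder image of a subset of a Euclidean space is finite-dimensional in this sense.

**Definition 2.** A *lift* of $\mu$ at $y$ is a probability measure $\lambda$ on $T_y\mathcal X$ with $(\exp_y)_\#\lambda=\mu$ and $|v|=d(y,\exp_yv)$ for $\lambda$-almost every $v$. The measure $(\exp_y(t\,\cdot))_\#\lambda$ is a *contraction* of $\mu$ toward $y$ with factor $t\in(0,1]$.

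A family is *star-shaped about $y$* if every member has a lift at $y$ whose contractions all belong to the family. It is *star-shaped* if this holds for all $y$.

By Proposition 1, a convex family containing $\delta_y$ is star-shaped about $y$.

### 2.2 Contractions and Dimension

Let $Z_y=\nabla\frac12d(y,\cdot)^2$, a smooth vector field off the cut locus $\mathrm{Cut}(y)$. We use two elementary facts.

**(C1)** Off $\mathrm{Cut}(y)$, every contraction acts by $h_{y,t}(q)=\exp_y(t\log_yq)$, a diffeomorphism onto its image. The map $h_{y,e^{-s}}$ is the time-$s$ flow of $-Z_y$.

**(C2)** For $t<1$, mass arriving at $q'$ can come only from $\exp_y(t^{-1}\log_yq')$, and it has traveled the distance $(t^{-1}-1)d(y,q')$. This is because interior points of minimizing geodesics from $y$ are not cut points of $y$.

A *chain* from $\nu$ with centers $y_1,\dots,y_n$ and times $s_1,\dots,s_n$ is a measure $\nu_s$ obtained by contracting successively toward each $y_i$ with factor $e^{-s_i}$.

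**Lemma 1.** *Let $\mathcal F$ have dimension at most $N\in\mathbb N$ and be star-shaped about $y_1,\dots,y_n$. Let $\nu\in\mathcal F$ and $f_1,\dots,f_{N+1}\in C_c^\infty(\mathcal X)$. Suppose that, on an open subset of $(0,\infty)^n$, the vector $\Psi(s)=(\int f_j\,d\nu_s)_j$ is independent of the choice of chain and smooth in $s$. Then $d\Psi$ has rank at most $N$ there.*

*Proof.* For each $s$, some chain lies in $\mathcal F$. So the image of $\Psi$ lies in a Lipschitz image of $\mathcal F$, which has empty interior in $\mathbb R^{N+1}$. ∎

## 3 Finite-Dimensional Families on Riemannian Manifolds

At small scales, contractions generate a Lie algebra of polynomial vector fields that records the curvature. We use it to show that a finite-dimensional family can spread mass only in flat directions. We then show that these directions are parallel and split off globally.

### 3.1 Preliminaries on Polynomial Vector Fields

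Let $V$ be a Euclidean space. We use the bracket $[Y,Z]=(DZ)Y-(DY)Z$. Vector fields act on distributions by $(Z\cdot T)(f)=T(Zf)$.

A *graded algebra* is a Lie algebra $\mathfrak q=\bigoplus_{k\ge0}\mathfrak q_k$ of real polynomial vector fields on $V$, where $\mathfrak q_k$ is homogeneous of degree $k$ and $\mathfrak q_0=V$. For $\eta\in V_{\mathbb C}^*$, set
$$W_\eta=\{w\in V_{\mathbb C}:(\eta\cdot z)^kw\in\mathfrak q_{\mathbb C}\text{ for all }k\}.$$
Call $\eta$ *characteristic* if $W_\eta\neq0$. Let $K(\mathfrak q)\subset V$ be the subspace of real vectors annihilated by all characteristic covectors.

**Lemma 2.** *Let $\mathfrak q$ be a graded algebra.*

*(a) A vector $v$ lies in $K(\mathfrak q)$ if and only if $\partial_v^m\mathfrak q=0$ for some $m$.*

*(b) Suppose that $\dim W_\eta$ is constant for $\eta\ne0$, and that $\eta\cdot w=0$ whenever $w\in W_\eta$. Then the divergences of the elements of $\mathfrak q$ have bounded degree.*

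*Proof.* Let $S$ be the ring of polynomials in $\eta$. Pair $a\in S\otimes V_{\mathbb C}^*$ with a polynomial field $Z$ by $(a(\partial)\cdot Z)(0)$. This pairing is perfect in each degree. Since $\mathfrak q$ is stable under differentiation, its annihilator $A$ is a graded $S$-submodule. Put $Q=(S\otimes V_{\mathbb C}^*)/A$.

If $a$ is homogeneous of degree $k$, its pairing with $(\eta\cdot z)^kw$ is $k!\,a(\eta)\cdot w$. Thus $W_\eta$ is the dual of the fiber of $Q$ at $\eta$. By Nakayama's lemma, the characteristic covectors form the support of $Q$, which is the zero set of $\mathrm{Ann}(Q)$. By the Nullstellensatz, $v\in K(\mathfrak q)$ exactly when some power $(\eta\cdot v)^m$ annihilates $Q$. This says that $\partial_v^m\mathfrak q=0$, proving (a).

In (b), the fibers of $Q$ have constant dimension off the origin, so $Q$ is locally free there. The class of $a(\eta)=\eta$ vanishes in every such fiber, so it is supported at the origin. It is therefore annihilated by all homogeneous polynomials $P$ of large degree. This says that $(P(\partial)\operatorname{div}Z)(0)=0$ for all $Z\in\mathfrak q$. ∎

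**Lemma 3.** *Let $\lambda$ be a probability measure on $V$ with $\dim(\mathfrak q\cdot\lambda)<\infty$. Then $\operatorname{supp}\lambda$ lies in finitely many translates of $K(\mathfrak q)$.*

*Proof.* Finitely many characteristic covectors cut out $K(\mathfrak q)$. It therefore suffices to show that each characteristic $\eta$ takes finitely many values on $\operatorname{supp}\lambda$.

Choose $0\neq w\in W_\eta$. The map $P\mapsto(P(\eta\cdot z)w)\cdot\lambda$, defined on complex polynomials in one variable, has finite rank. Take linearly independent $P_1,P_2$ in its kernel. Then
$$P_i(\eta\cdot z)\,\partial_w\lambda+(\eta\cdot w)P_i'(\eta\cdot z)\,\lambda=0,\qquad i=1,2.$$
If $\eta\cdot w\ne0$, eliminating $\partial_w\lambda$ gives $(P_1'P_2-P_1P_2')(\eta\cdot z)\lambda=0$. The Wronskian is a nonzero polynomial, and we are done.

Suppose $\eta\cdot w=0$, and let $\Omega=\{P_1(\eta\cdot z)\ne0\}$. Since $\lambda$ is real, $\partial_a\lambda=0$ on $\Omega$ for every $a$ in the real span of $\operatorname{Re}w$ and $\operatorname{Im}w$. The image of this span under $\eta$ is $0$ or $\mathbb C$. Given $z_0\in\Omega$, we can therefore choose $a\neq0$ in the span so that $\eta\cdot(z_0+\mathbb Ra)$ avoids the roots of $P_1$. A tube around $z_0+\mathbb Ra$ then lies in $\Omega$. On this tube $\lambda$ is finite and invariant under translation along $a$, so it vanishes. Hence $\lambda(\Omega)=0$. ∎

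Now take $V=T_p\mathcal X$. Let $\mathfrak p$ be the graded algebra generated by the constant fields and the quadratic fields
$$\xi_u(z)=R(u,z)z,\qquad u\in V.$$
Define the *nullity space* by $\mathcal N_p=\{v:J_uv=0\text{ for all }u\}$.

**Lemma 4.** *Every $J_u$ belongs to $\mathfrak p_1$, and $K(\mathfrak p)\subset\mathcal N_p$.*

*Proof.* We have $[u,\xi_u](z)=R(u,z)u=-J_uz$, which is the first claim. It follows that $e^{tJ_u}$ preserves each $\mathfrak p_k$. By Lemma 2(a) it preserves $K=K(\mathfrak p)$, so $J_uK\subset K$.

Since $\xi_v(v)=0$ and $D\xi_v(v)=-J_v$, any field $Y$ satisfies $[\xi_v,Y](v)=J_vY(v)$. For constant $w$, the field $Y_m=(\operatorname{ad}\xi_v)^mw$ is homogeneous of degree $m$. Therefore
$$\partial_v^mY_m=m!\,Y_m(v)=m!\,J_v^mw.$$
For $v\in K$, Lemma 2(a) shows that $J_v$ is nilpotent. Being symmetric, it is zero. Hence $\langle J_uv,v\rangle=\langle J_vu,u\rangle=0$ for all $v\in K$. The symmetric operator $J_u$ preserves $K$ and has zero quadratic form there, so it vanishes on $K$. ∎

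### 3.2 Tangent Measures and Curvature

Fix $p$ and a radius $r$ so small that no two points of $B_{2r}(p)$ are cut points of one another. Identify $B=B_r(p)$ with a ball in $V=T_p\mathcal X$ by normal coordinates. Let $\mathfrak g$ be the Lie algebra of vector fields on $B$ generated by the $Z_y$ with $y\in B$.

**Lemma 5.** *Every element of $\mathfrak p_k$ is the limit in $C^\infty_{\rm loc}$ of $\varepsilon^{-k}Z(\varepsilon z)$ as $\varepsilon\to0$, for some $Z\in\mathfrak g$.*

*Proof.* Let $\hat{\mathfrak g}_k$ be the space of degree-$k$ Taylor terms of those $Z\in\mathfrak g$ whose lower terms vanish. Then $\hat{\mathfrak g}=\bigoplus\hat{\mathfrak g}_k$ is a Lie algebra, and we must show that it contains the generators of $\mathfrak p$.

The field $Z_p(z)=z$ lies in $\mathfrak g$, and $\operatorname{ad}Z_p$ multiplies a term of degree $j$ by $j-1$. Applying $\prod_{j<k}(\operatorname{ad}Z_p-j+1)$ shows that the degree-$k$ Taylor term of *every* element of $\mathfrak g$ lies in $\hat{\mathfrak g}_k$.

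The metric matrix in normal coordinates is $I-\frac13J_z+O(|z|^3)$. The first variation formula therefore gives
$$\frac{d}{d\tau}\Big|_{\tau=0}Z_{\exp_p(\tau u)}=-\nabla\langle u,z\rangle=-u-\tfrac13\xi_u(z)+O(|z|^3).$$
The spaces $\hat{\mathfrak g}_0$ and $\hat{\mathfrak g}_2$ are finite-dimensional, hence closed. So they contain $u$ and $\xi_u$. ∎

**Lemma 6.** *If $\mathcal F$ has dimension at most $N$ and is star-shaped about the points of $B$, then $\dim(\mathfrak g\cdot\nu|_B)\le N$ for every $\nu\in\mathcal F$.*

*Proof.* Consider chains from $\nu$ with centers in $B$ and total time less than $\delta<1/4$. Backward trajectories from $B$ have speed at most $3r$, so they stay in $B_{2r}(p)$. By (C1) and (C2), the distribution $\nu_s|_B$ is independent of choices. It is smooth in $s$, up to and including $s_i=0$.

Let $l$ be the largest dimension of the span of the derivatives $\partial_{s_i}\nu_s|_B$, over all such chains with positive times. Lemma 1 gives $l\le N$. Take a chain attaining $l$ and freeze all but $l$ suitable times. We obtain a family $T(u)$, with $u$ in an open set $O\subset\mathbb R^l$. After shrinking $O$, there are test functions $f_1,\dots,f_l$ for which the matrix $(\partial_iT(u)(f_j))$ is invertible on $O$.

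For $y\in B$, the distribution $Z_y\cdot T(u)$ lies in the span of the $\partial_iT(u)$. Otherwise, appending a short contraction toward $y$ would give rank $l+1$. By Cramer's rule, $Z_y\cdot T=A_yT$ for a smooth vector field $A_y$ on $O$.

The action of fields on $B$ commutes with differentiation in $u$. So if $Y_i\cdot T=A_iT$ for $i=1,2$, then
$$[Y_1,Y_2]\cdot T=Y_2\cdot(Y_1\cdot T)-Y_1\cdot(Y_2\cdot T)=[A_1,A_2]T.$$
Thus $\dim(\mathfrak g\cdot T(u))\le N$. As $\delta\to0$, we have $T(u)\to\nu|_B$ as distributions. The bound passes to the limit because it expresses the vanishing of determinants. ∎

**Definition 3.** A probability measure $\lambda$ on $T_p\mathcal X$ is a *tangent measure* of $\mathcal F$ at $p$ if there are $\nu_\varepsilon\in\mathcal F$ such that, for all $f\in C_c(T_p\mathcal X)$,
$$\int f^\varepsilon\,d\nu_\varepsilon\longrightarrow\int f\,d\lambda\quad(\varepsilon\to0),\qquad\text{where } f^\varepsilon(q)=f(\varepsilon^{-1}\log_pq).$$

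The lifts provided by star-shapedness are tangent measures.

**Proposition 2.** *Let $\mathcal F$ be finite-dimensional and star-shaped about all points near $p$. Then every tangent measure at $p$ is supported on finitely many translates of $\mathcal N_p$. In particular, if $\mathcal N_p=0$, every member of $\mathcal F$ is finitely supported.*

*Proof.* If $Y\in\mathfrak p_k$ arises from $Z\in\mathfrak g$ as in Lemma 5, then for every test function $f$,
$$\varepsilon^{1-k}\int Zf^\varepsilon\,d\nu_\varepsilon\longrightarrow\int Yf\,d\lambda.$$
Lemma 6, applied to each $\nu_\varepsilon$, shows that all $(N+1)\times(N+1)$ determinants of these numbers vanish. Hence $\dim(\mathfrak p\cdot\lambda)\le N$. Now apply Lemmas 3 and 4. ∎

### 3.3 The Splitting Theorem

In the next two lemmas, $\mathcal F$ is nonempty, star-shaped, and of dimension at most $N$.

For a measure $\lambda$ on a vector space $V$, let $U(\lambda)$ be the smallest subspace such that $\operatorname{supp}\lambda$ has finite image in $V/U(\lambda)$. It exists because subspaces with this property are closed under intersection. Let $D_p\subset T_p\mathcal X$ be the sum of the $U(\lambda)$ over all tangent measures at $p$. Proposition 2 says that $D_p\subset\mathcal N_p$.

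**Lemma 7.** *The spaces $D_p$ form a parallel distribution.*

*Proof.* Let $p\notin\mathrm{Cut}(y)$ and put $c(t)=h_{y,t}(p)$. The measures $\nu_\varepsilon$ of Definition 3 concentrate at $p$, where (C1) applies. Contracting them shows that $(dh_{y,t})_p$ sends tangent measures at $p$ to tangent measures at $c(t)$. It therefore sends $D_p$ into $D_{c(t)}$.

For $v\in D_p$, the field $Y(t)=(dh_{y,t})_pv$ is a Jacobi field along $c$ with $Y(0)=0$. It lies in $\mathcal N_{c(t)}$ for $t>0$, so the Jacobi equation reads $Y''=0$. Thus $Y(t)/t$ is the parallel transport of $v$, and it lies in $D_{c(t)}$.

It follows that $D$ is invariant under parallel transport along broken geodesics. Radial transport shows that $D$ is smooth, and approximation gives invariance along all smooth curves. ∎

By de Rham's theorem [10], the universal cover splits as $\widetilde{\mathcal X}=\widetilde{\mathcal Y}\times\mathbb R^l$, with $D$ tangent to the second factor. That factor is flat because $D\subset\mathcal N$. The deck group $\Gamma$ preserves $D$ and $D^\perp$, so it acts by product isometries. Write $\rho(\gamma)$ for the action of $\gamma$ on $\mathbb R^l$.

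**Lemma 8.** *The action $\rho$ is trivial. Consequently $\mathcal X=(\widetilde{\mathcal Y}/\Gamma)\times\mathbb R^l$.*

*Proof.* Suppose not. We will find a cut locus transverse to $D$ and use it to cut a tangent measure into too many independently moving pieces.

*Step 1: a transverse cut locus.* The nontrivial group $\Gamma'=\Gamma/\ker\rho$ acts freely and properly on $\mathcal X'=\widetilde{\mathcal X}/\ker\rho$, with quotient $\mathcal X$. The projection $a:\mathcal X'\to\mathbb R^l$ is affine along geodesics. Since $\Gamma'$ is countable, we can choose $y'$ with $a(\gamma y')\neq a(y')$ for all $\gamma\ne1$ in $\Gamma'$.

Choose $\gamma\neq1$ minimizing $d(y',\gamma y')$, and scale the metric so that this distance is $2$. Let $p'$ be the midpoint of a minimizing geodesic from $y'$ to $\gamma y'$, and let $e$ be its unit velocity at $p'$. Then $e$ is not orthogonal to $D$.

Any orbit point other than $y'$ within distance $1$ of $p'$ is at distance exactly $2$ from $y'$. The broken path to it through $p'$ is then minimizing, hence smooth, so that point is $\gamma y'$. Also, $p'$ is a cut point of neither $y'$ nor $\gamma y'$.

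Let $y,p$ be the images of $y',p'$ in $\mathcal X$. We conclude that, near $(y,p)$,
$$\tfrac12d^2=\min(\varphi_+,\varphi_-),$$
where $\varphi_\pm$ are smooth and agree at $(y,p)$. Each branch attaining the minimum corresponds to exactly one minimizing geodesic. At $(y,p)$, the gradients of $\varphi_\pm$ in the second variable are $\pm e$. Their gradients in the first variable differ, because the two geodesics from $y$ to $p$ are distinct.

Put $\theta(z)=\langle e,z\rangle$ on $T_p\mathcal X$. For each $c\in\mathbb R$ we can therefore choose $y_\varepsilon(c)$ within $O(\varepsilon)$ of $y$ such that
$$\varepsilon^{-1}(\varphi_+-\varphi_-)\big(y_\varepsilon(c),\exp_p(\varepsilon z)\big)\longrightarrow2(\theta(z)-c)$$
locally uniformly in $z$. In the rescaled coordinate $z$, contraction toward $y_\varepsilon(c)$ for time $\varepsilon$ converges to
$$z\longmapsto z+\operatorname{sign}(\theta(z)-c)\,e,\tag{1}$$
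where either sign is allowed when $\theta(z)=c$.

*Step 2: opening gaps.* Some tangent measure $\lambda$ at $p$ has $U(\lambda)\not\subset e^\perp$. Then $\theta$ takes infinitely many values on its support. Put $L=N+1$. Choose non-atoms $c_1<\dots<c_L$ of $\theta_\#\lambda$ such that all $L+1$ complementary intervals have positive mass. Set $c_0=-\infty$ and $c_{L+1}=\infty$.

Take $\nu_\varepsilon$ as in Definition 3. Contract it successively toward $y_\varepsilon(c_j+j-1)$, for $j=1,\dots,L$, each time for time $\varepsilon$, to obtain $\nu_\varepsilon'\in\mathcal F$.

A trajectory of the limiting maps (1) consists of $i$ positive steps followed by $L-i$ negative steps, and starts in the slab $c_i\le\theta\le c_{i+1}$. So the rescaled $\nu'_\varepsilon$ converge to the measure $\lambda'$ obtained by translating the $i$th slab by $(2i-L)e$. The translated slabs are separated by the gaps
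$$|\theta-c_j'|<1,\qquad c_j'=c_j+2j-1-L.$$

We claim that, for fixed $r_0$ and small $\varepsilon$, the rescaled $\nu_\varepsilon'$ has no mass at all in $\{|z|\le r_0,\ |\theta-c_j'|\le\frac12\}$. Otherwise, take trajectories ending there along a sequence $\varepsilon\to0$. They are bounded by (C2). A subsequence converges to a trajectory of the maps (1) ending in a gap, which is impossible.

*Step 3: moving the pieces.* The distributions $\partial_e(\operatorname{sign}(\theta-c_j')\lambda')$, $j=1,\dots,L$, are linearly independent. Indeed, a finite signed measure annihilated by $\partial_e$ is zero, and each slab has positive mass. Choose test functions $f_1,\dots,f_L$ for which the matrix
$$\Big(\int\operatorname{sign}(\theta-c_j')\,\partial_ef_i\,d\lambda'\Big)_{i,j}\tag{2}$$
is invertible. Choose $r_0$ so that they are supported in $|z|\le r_0-2$.

For small $\varepsilon$, the part of $\mathrm{Cut}(y_\varepsilon(c_j'))$ in $|z|\le r_0$ lies in $|\theta-c_j'|<\frac14$. Consider chains from $\nu'_\varepsilon$ with centers $y_\varepsilon(c_j')$ and sufficiently small times. By (C2), only mass from $|z|\le r_0-1$ can reach the supports of the $f_i^\varepsilon$. By Step 2, this mass avoids the cut loci.

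The map $\Psi$ of Lemma 1, for the functions $f_i^\varepsilon$, is thus well defined and smooth near $s=0$. Moreover, $\varepsilon\,d\Psi(0)$ converges to (2). So $d\Psi$ has rank $N+1$ for some $\varepsilon$ and some positive times, contradicting Lemma 1. ∎

**Theorem 1.** *Write $\mathcal X=\mathcal M\times\mathbb R^k$ as a Riemannian product with $k$ maximal, and let $\pi:\mathcal X\to\mathcal M$ be the projection. A measure $\mu\in\mathcal P_2(\mathcal X)$ belongs to a finite-dimensional star-shaped family if and only if $\pi_\#\mu$ is finitely supported.*

*In particular, every member of a finite-dimensional convex family containing all point masses is supported on finitely many fibers $\{m\}\times\mathbb R^k$.*

*Proof.* Let $\mu$ belong to a finite-dimensional star-shaped family $\mathcal F$. Lifts project to lifts and $\pi_\#$ is $1$-Lipschitz, so $\pi_\#\mathcal F$ is a finite-dimensional star-shaped family on $\mathcal M$. If $\pi_\#\mu$ had infinite support, so would its lifts, and the distribution $D$ on $\mathcal M$ would be nonzero. By Lemma 8, $\mathcal M$ would split off a line, contradicting the choice of $k$.

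Conversely, let $\mu=\sum_{i=1}^nw_i\,\delta_{m_i}\otimes\mu_i$. Consider the measures
$$\sum_{i=1}^nw_i\,\delta_{m_i'}\otimes(v\mapsto a+\tau v)_\#\mu_i,\qquad (m',a,\tau)\in\mathcal M^n\times\mathbb R^k\times[0,1].$$
This family contains $\mu$ and is a Lipschitz image of its parameter space. It is star-shaped, as one sees by moving each $m_i'$ along a single minimizing geodesic. ∎

**Remark 1.** Finite supports cannot be excluded. On any $\mathcal X$, the measures $\frac1n\sum_{i=1}^n\delta_{x_i}$ form a finite-dimensional convex family containing the point masses; compare [12].

## 4 Families on Homogeneous Spaces

### 4.1 Invariant Families on Hadamard Manifolds

A Hadamard manifold is a complete simply connected manifold of nonpositive curvature. Here, interpolating between distant copies of a measure concentrates it, so localization need not be assumed.

**Theorem 2.** *Let $\mathcal X=\mathcal M\times\mathbb R^k$ be a Hadamard manifold, with $k$ maximal. Let $\mathcal F$ be a closed, convex, finite-dimensional family that is invariant under a transitive isometry group $G$. Then every member of $\mathcal F$ is supported on finitely many fibers.*

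*Proof.* We may assume that $\mathcal F$ is nonempty. It suffices to find one member supported on a single fiber. Indeed, $\mathbb R^k$ is the Euclidean de Rham factor, so $G$ permutes the fibers transitively, and every fiber then supports a member. Geodesics from these members project to contractions on $\mathcal M$. So $\pi_\#\mathcal F$ is star-shaped, and Theorem 1 applies to it.

By the de la Vallée Poussin criterion, there is an increasing, strictly convex $\Phi\geq0$ with $\Phi(r)/r^2\to\infty$ such that
$$I(\mu)=\iint\Phi(d(q,q'))\,d\mu(q)\,d\mu(q')$$
is finite at some member of $\mathcal F$. Fix $o\in\mathcal X$. Using $G$, we can arrange that $\int\Phi(d(o,\cdot))\,d\mu_j$ is bounded along a minimizing sequence. The sequence is then $W_2$-precompact. By lower semicontinuity, $I$ has a minimizer $\mu\in\mathcal F$.

For $g\in G$, take a geodesic in $\mathcal F$ from $\mu$ to $g_\#\mu$. Let $\Pi$ be the law of the random geodesic in Proposition 1. For any two geodesics, $t\mapsto d(c(t),c'(t))$ is convex. Since $I$ cannot be smaller at the midpoint, strict convexity of $\Phi$ forces this distance to be constant for almost every pair. By continuity, it is constant for all $c,c'\in\operatorname{supp}\Pi$.

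In particular, the geodesics of $\operatorname{supp}\Pi$ starting in a compact set form a compact set. So every point of $\operatorname{supp}\mu$ is the start of one. Fix distinct $q,q'\in\operatorname{supp}\mu$, and let $c,c'\in\operatorname{supp}\Pi$ start at them. Choose $r$ with $\mu(B_r(o))>\frac12$. Some geodesic of $\operatorname{supp}\Pi$ runs from $B_r(o)$ to $B_r(go)$, so
$$d(c(1),go)\le2r+d(o,q).$$

Let $go$ tend to infinity along any ray from $q$. After reparametrization, $c$ converges to that ray, and a subsequence of the $c'$ converges to a ray from $q'$ at constant distance from it. Homogeneous metrics are real analytic, so the complete lines also have constant distance.

Let $\sigma$ be the line through $q$ and $q'$. Unless the ray lies on $\sigma$, the two lines bound a flat strip [3, Theorem II.2.13]. Thus $d(\exp_qa,\exp_qb)=|a-b|$ for $a,b$ in an open subset of a plane in $T_q\mathcal X$. By analyticity, this holds on the whole plane.

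So every point off $\sigma$ lies in an isometrically embedded plane containing $\sigma$. The two Busemann functions of $\sigma$ therefore sum to zero. Both are convex, so both are affine and have parallel gradient. Since $\mathcal M$ has no Euclidean factor, this gradient is tangent to $\mathbb R^k$. Hence $q$ and $q'$ lie in the same fiber. ∎

### 4.2 Universality on Compact Homogeneous Spaces

In this subsection, $\mathcal X$ is compact and homogeneous, and $\mathcal F$ is closed and star-shaped. No dimension bound is assumed. We first show that contractions can be undone.

**Lemma 9.** *Let $\nu\in\mathcal F$ and $s\in\mathbb R$. If the flow of $Z_y$ on $\mathcal X\setminus\mathrm{Cut}(y)$ is defined on $\operatorname{supp}\nu$ up to time $s$, then it carries $\nu$ to a member of $\mathcal F$.*

*Proof.* Only $s>0$ needs proof. Let $\omega$ be a smooth probability density for the normalized volume, and put $Z_\omega=\int Z_y\,\omega(y)\,dy$. This is the gradient of $q\mapsto\frac12\int d(q,y)^2\omega(y)\,dy$. That function is smooth, because its value at $go$ is $\frac12\int d(o,y)^2\omega(gy)\,dy$. The same formula shows that $Z_\omega=0$ for $\omega=1$.

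We claim that the flow $\phi_T$ of $-Z_\omega$ preserves $\mathcal F$ for $T>0$. Draw independent centers $y_1,\dots,y_n$ from $\omega$, and use the times $\tau=T/n$. By Fubini's theorem, any fixed measure gives zero mass to $\mathrm{Cut}(y)$ for almost every $y$. The chain is therefore almost surely unique, and it moves points by
$$q_i=\exp_{q_{i-1}}\big(-(1-e^{-\tau})Z_{y_i}(q_{i-1})\big).$$
Embed $\mathcal X$ in a Euclidean space. The increments of $\phi_{T-i\tau}(q_i)$ have size $O(\tau)$ and conditional mean $O(\tau^2)$. Hence $\mathbb E|q_n-\phi_T(q_0)|^2=O(\tau)$, uniformly in $q_0$. Integrating in $q_0$ and using closedness of $\mathcal F$ proves the claim.

Apply the claim to the density $(1-\delta\omega)/(1-\delta)$ with $\delta>0$ small. It shows that the forward flow of $+Z_\omega$ also preserves $\mathcal F$. As the support of $\omega$ shrinks to $y$, we have $Z_\omega\to Z_y$ in $C^1$ on compact subsets of $\mathcal X\setminus\mathrm{Cut}(y)$. Closedness finishes the proof. ∎

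**Lemma 10.** *Suppose that $\dim\mathcal X\ge2$ and that the universal cover of $\mathcal X$ is irreducible. Then the graded algebra $\mathfrak q$ generated by $\mathfrak p$ and the holonomy algebra at $p$ contains all polynomial vector fields on $V=T_p\mathcal X$.*

*Proof.* The holonomy algebra acts irreducibly, and $R\ne0$. Also $\mathrm{Ric}\ne0$. Otherwise Bochner's theorem would make all Killing fields parallel, and $\mathcal X$ would be flat.

We first show that $\mathfrak h=(\mathfrak q_1)_{\mathbb C}$ acts irreducibly on $V_{\mathbb C}$. If not, $\mathfrak q_1$ commutes with a complex structure $I$. The symmetric part of $I$ commutes with the holonomy algebra, so it is scalar, and $I^2=-1$ then forces $I$ to be skew. Since $I$ commutes with each $R(u,v)$, the tensor $R$ is a Kähler curvature tensor. By Lemma 4, $J_uIu=IJ_uu=0$. So the holomorphic sectional curvatures vanish, which gives $R=0$ [10], a contradiction.

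Lemma 4 gives $K(\mathfrak q)\subset K(\mathfrak p)\neq V$. So there are $\eta\ne0$ and $0\ne w\in W_\eta$, and the rank-one map $w\otimes\eta$ lies in $\mathfrak h$. Let $H$ be the connected group generated by $\exp\mathfrak h$; it preserves $\mathfrak q_{\mathbb C}$. For $v\ne0$ and $g\in H$,
$$g(w\otimes\eta)g^{-1}v=(\eta\cdot g^{-1}v)\,gw.$$
By irreducibility and analyticity, the coefficient is nonzero for a dense set of $g$, and the corresponding vectors $gw$ span $V_{\mathbb C}$. Thus $\mathfrak hv=V_{\mathbb C}$.

The same argument applies to covectors. All $H$-orbits in the connected set $V_{\mathbb C}^*\setminus0$ are therefore open, so $H$ is transitive on it. In particular, $\dim W_\eta$ is constant for $\eta\neq0$.

Next, $\operatorname{div}\xi_u=-\mathrm{Ric}(u,\cdot)$. So $\operatorname{div}\mathfrak q_2$ is a nonzero invariant subspace of $V^*$, hence all of $V^*$. Choose $Y\in\mathfrak q_2$ with $\partial_w\operatorname{div}Y\ne0$. If every characteristic pair had $\eta\cdot w=0$, then
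$$\operatorname{div}[(\eta\cdot z)^kw,Y]=(\eta\cdot z)^k\,\partial_w\operatorname{div}Y$$
would have unbounded degree, contradicting Lemma 2(b). We may therefore choose the pair with $\eta\cdot w=1$.

Now $P=w\otimes\eta$ is a projection. For $L\in\mathfrak h$, the map $(1-P)LP$ is an eigencomponent of $L$ for $\operatorname{ad}P$, so it lies in $\mathfrak h$. Since $\mathfrak hw=V_{\mathbb C}$, we obtain $v\otimes\eta\in\mathfrak h$ for every $v\in\ker\eta$. The identity
$$[(\eta\cdot z)^kw,(\eta\cdot z)v]=(\eta\cdot z)^kv$$
gives $W_\eta=V_{\mathbb C}$. By transitivity this holds for every $\eta\ne0$. Powers of linear forms span all polynomials, so the lemma follows. ∎

**Theorem 3.** *Let $\mathcal X$ be compact and homogeneous, of dimension at least two, with irreducible universal cover. A closed star-shaped family containing a nonatomic measure equals $\mathcal P_2(\mathcal X)$. In particular, this holds for a closed convex family containing a nonatomic measure and all point masses.*

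*Proof.* Let $\mathcal T_p$ be the set of compactly supported probability measures $\lambda$ on $V=T_p\mathcal X$ such that $(\exp_p(\varepsilon\,\cdot))_\#\lambda\in\mathcal F$. Here $\varepsilon>0$ is any number for which $\varepsilon\operatorname{supp}\lambda$ lies in the open injectivity domain. By Lemma 9, the choice of $\varepsilon$ does not matter.

Thus $\mathcal T_p$ is invariant under dilations and closed under weak limits with uniformly bounded supports. It contains a nonatomic measure, namely a lift of the given one.

Call a smooth vector field on an open set $\Omega\subset V$ *admissible* if its flow, in both time directions, preserves membership in $\mathcal T_p$ as long as the support stays in $\Omega$. By the Trotter product and commutator formulas, the admissible fields form a Lie algebra that is closed in $C^\infty_{\rm loc}$. By Lemma 9, the elements of $\mathfrak g$ are admissible on $B$. By dilation invariance and Lemma 5, the elements of $\mathfrak p$ are admissible on $V$.

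Let $y$ be close to $p$, and let $p'$ be the midpoint between them. Rescaling the contraction $h_{y,1/2}$ shows that $2(dh_{y,1/2})_p$ maps $\mathcal T_p$ into $\mathcal T_{p'}$. By the Jacobi equation, this map differs from parallel transport by $O(d(p,p')^2)$. Subdividing curves and passing to the limit shows that parallel transport preserves the sets $\mathcal T_p$. So the holonomy algebra is admissible too. By Lemma 10 and polynomial approximation, every smooth field on $V$ is admissible.

Take a nonatomic $\lambda\in\mathcal T_p$ and a finitely supported target $\sum a_i\delta_{z_i}$. Fix an open ball containing both supports. Given $\delta>0$, choose finitely many disjoint closed cubes in the ball, each of mass less than $\delta$, with total mass greater than $1-\delta$. Assign them to the $z_i$ so that $z_i$ receives mass $a_i+O(\delta)$.

Since $\dim V\ge2$, flows supported in the ball can shrink the cubes and then move them, one at a time, to within $\delta$ of their assigned points. Letting $\delta\to0$ puts the target in $\mathcal T_p$. Hence $\mathcal F$ contains every finitely supported measure on $\mathcal X\setminus\mathrm{Cut}(p)$, and these measures are dense. ∎

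**Remark 2.** On a nontrivial Riemannian product, the product measures form a proper closed convex family containing the point masses and nonatomic measures. Among simply connected compact homogeneous manifolds of dimension at least two, the conclusion of Theorem 3 is therefore equivalent to irreducibility.

## 5 Applications to Vector Bundles and Shape Spaces

### 5.1 Gaussians on Vector Bundles

Let $\mathcal E\to\mathcal M$ be a rank-$d$ vector bundle over a complete connected Riemannian manifold, with fiber inner products and a compatible connection. The *connection metric* on $\mathcal E$ makes the horizontal and vertical spaces orthogonal, with the base and fiber metrics on them. It is complete, and straight lines in fibers are geodesics. When the holonomy is trivial, it is the product metric $d_\varphi$ of [16] for a parallel trivialization $\varphi$.

**Corollary 1.** *For a connection metric, the following are equivalent.*

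1. *Some finite-dimensional convex family on $\mathcal E$ contains all point masses and a nondegenerate Gaussian on one fiber.*
2. *The connection has trivial holonomy.*

*In particular, no such family exists on a nontrivial bundle.*

*Proof.* Assume (1). The Gaussian has connected support $\mathcal E_m$. By Theorem 1, $\mathcal E_m$ lies in a single Euclidean fiber of a Riemannian splitting of $\mathcal E$. Geodesics inside such a fiber are minimizing, so $d(v,v')=|v-v'|$ on $\mathcal E_m$. If $A$ is the holonomy of a loop at $m$ of length $\ell$, horizontal lifts give $|v-Av|\le\ell$ for every $v$. Hence $A=I$.

Assume (2). Take all Gaussians on the fibers of $\mathcal M\times\mathbb R^d$, with arbitrary means $a$ and positive semidefinite covariances $\Sigma$. The squared cost separates, so convexity follows from the Euclidean case. The parametrization by $(m,a,\Sigma^{1/2})$ is Lipschitz. ∎

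**Remark 3.** Point masses on the zero section alone would not suffice. For every connection metric, the centered isotropic Gaussians with covariance $\sigma^2I$, $\sigma\geq0$, form a convex family. Indeed, the map $v\mapsto(m,|v|)$ is $1$-Lipschitz, so
$$W_2^2\ \geq\ d_{\mathcal M}(m_0,m_1)^2+d\,(\sigma_0-\sigma_1)^2.$$
Parallel transport along a minimizing geodesic, combined with linear rescaling, attains this bound within the family. On the tangent bundle of a sphere, this recovers the formula of [17].

### 5.2 Common Data Domains

**Spheres and Planar Shapes.** Theorem 3 applies to $\mathbb S^n$ for $n\geq2$ and to Kendall's planar shape spaces $\mathbb{CP}^n$, including the space of triangles. The closure of a convex family on a compact manifold is convex. So any convex family on these spaces that contains all wrapped Gaussians is dense in the space of all distributions.

These spaces also have zero nullity. By Proposition 2, a finite-dimensional convex family containing the point masses of even one open set consists of finitely supported measures. Giving up the point mass at a puncture therefore does not help.

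**Tori.** A flat torus has $k=0$. So a finite-dimensional convex family containing all point masses consists of finitely supported measures, even though there is no local obstruction.

**Covariance Matrices.** The positive-definite matrices with the affine-invariant metric form a homogeneous Hadamard manifold whose Euclidean fibers are the rays $\{cA:c>0\}$. By Theorem 2, each member of a closed, congruence-invariant, finite-dimensional convex family lives on finitely many rays.

## 6 Conclusion & Discussion

A finite-dimensional convex model containing all point masses can spread mass continuously only along a global Euclidean factor of the underlying manifold. In this sense, the fiber-supported measures and the product metric of [16] are forced. On the compact irreducible homogeneous spaces of Theorem 3, a single nonatomic measure generates a dense set of distributions by interpolation toward points.

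These statements concern geodesics of the ambient Wasserstein metric. They do not rule out useful distances defined directly on a parameter space. Two questions are not addressed here. One is which convex families occur within the supports allowed by Theorem 1. The other is the classification of invariant convex families on compact spaces that stay away from the point masses. The family consisting of the uniform measure alone shows that Theorem 2 does not extend verbatim to that setting.
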